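# Tokenisation is NP-Hard under Every Frequency Objective that Stably Rewards Shortening

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that direct and bottom-up tokenisation, over unbounded alphabets, are NP-hard under every objective that depends only on the multiset of token counts and stably rewards some deletion of tokens. The bottom-up case needs a stronger notion of stability. No convexity, smoothness or computability is assumed: hardness holds under Turing reductions, and becomes NP-completeness when scores can be compared in polynomial time. The result covers compression, unigram log-probability, percentile frequency and Rényi efficiency of every finite positive order. It also yields a Rice-type theorem: a continuous measure of the shape of the token-frequency distribution is either constant or NP-hard to optimise.

## 1 Introduction

A language model reads text only after a tokeniser has cut it into **subwords**. Selecting this tokeniser raises two questions, both posed by Whittington et al. (2025). Which **objective function** should it maximise? And once an objective is fixed, can a maximiser be found efficiently? The first question is unsettled. Candidates include compression (Gallé, 2019), unigram log-probability (Kudo, 2018), percentile frequency (Gowda and May, 2020) and Rényi efficiency (Zouhar et al., 2023).

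The second question has therefore been studied one objective at a time. Optimal compression is NP-hard (Whittington et al., 2025; Kozma and Voderholzer, 2026; Lim et al., 2025), even over binary alphabets (Kastreva et al., 2026a). The compressed length is also hard to approximate within any constant (Baliga et al., 2026; Bastan et al., 2026; Ion et al., 2026; Kastreva et al., 2026b). Kastreva et al. (2026b) prove the same for unigram log-probability, and list other objectives, including Rényi efficiency, as open. These results leave room for a better objective that is also easier to optimise.

In this paper, we rule out this possibility for a whole class of objectives. All four candidates above are **frequency objectives**: they see only the multiset of token counts. We prove that such an objective is NP-hard to optimise as soon as it **stably rewards shortening**. This means that, on large texts of some one kind, some deletion of tokens improves the score, and small perturbations do not undo the improvement. We prove this for **direct tokenisation** (Theorem 1) and, under a stronger form of stability, for **bottom-up tokenisation** (Theorem 2). In particular, every non-constant continuous measure of the shape of the frequency distribution is hard in both variants (Corollary 1).

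The proof has two parts. We first find a point near which the given objective is controlled by a linear one. We have almost no say in which linear objective appears, so we then give four reductions and show that one of them always applies. Our results concern exact optimisation over unbounded alphabets. In §7.3, we show that the theorems fail if the alphabet is bounded or if their hypotheses are dropped.

## 2 How to Score a Tokeniser?

A subword's **count** is its number of occurrences in the tokenised dataset; single characters are subwords too. The tokenised dataset's **spectrum** is the vector $\mathbf n=(n_1,n_2,\dots)$, where $n_c$ is the number of distinct subwords with count $c$. We write
$$V(\mathbf n)=\sum_c n_c,\qquad T(\mathbf n)=\sum_c c\,n_c$$
for the number of subwords used and the total length. Spectra with all counts at most $C$ form the set $\mathbb N^C$. We write $\mathbf e_c$ for the $c$-th unit vector, set $\mathbf e_0=\mathbf 0$, and use the Euclidean norm unless stated otherwise.

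**Definition 1.** A **frequency objective** is any function $\mathfrak G$ from spectra to real numbers, with higher scores being better. It is **efficient** if $\mathfrak G(\mathbf n)\ge \mathfrak G(\mathbf n')$ can be decided in time polynomial in $T(\mathbf n)+T(\mathbf n')$.

Some frequency objectives are trivial: $\mathfrak G=T$, for instance, is maximised by merging nothing. The next definition excludes them. It compares a text that has $m$ subwords with each of the counts $a_1,\dots,a_k$ to one in which these counts have been lowered to $b_1,\dots,b_k$.

**Definition 2.** A frequency objective **stably rewards shortening with slack** $h\in\mathbb N$ if there are integers $a_i\ge1$ and $0\le b_i\le a_i$, for $i=1,\dots,k$, with the following property. Let
$$\mathbf b=\sum_i \mathbf e_{b_i},\qquad \mathcal A=\operatorname{conv}\Big\{\sum_i \mathbf e_{c_i} : a_i\le c_i\le a_i+h\Big\}.$$
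For every $C\ge h+\max_i a_i$, there are $\varepsilon>0$ and $m_0$ such that, for all $m\ge m_0$ and $\mathbf n,\mathbf n'\in\mathbb N^C$,
$$\operatorname{dist}(\mathbf n/m,\mathcal A)\le\varepsilon\ \text{ and }\ \|\mathbf n'/m-\mathbf b\|\le\varepsilon\quad\Longrightarrow\quad \mathfrak G(\mathbf n')>\mathfrak G(\mathbf n).$$

In words, the preference must survive changes to a small fraction of the subwords. It must also survive raising each count of the longer text by up to $h$. One such preference suffices, and $\mathfrak G$ may be arbitrary everywhere else.

For a large family of examples, let $\pi_{\mathbf n}$ be the law of $X$, the count of a uniformly random used subword divided by the mean count. A **shape measure** is a real function $\Phi$ of finitely supported laws on $(0,\infty)$ that is continuous under weak convergence within any bounded interval. The Gini coefficient and the variance are shape measures. So is the second term of the Rényi entropy of order $0<\alpha<\infty$:
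$$H_\alpha=\log V+\tfrac1{1-\alpha}\log \mathbb E[X^\alpha],\qquad H_1=\log V-\mathbb E[X\log X].$$

**Proposition 1.** *The following objectives stably reward shortening with every slack:*

1. *compression, $-T$, and unigram log-probability, $\sum_c n_c\,c\log(c/T)$;*
2. *the 5th percentile of the counts of the subwords used;*
3. *$\Phi(\pi_{\mathbf n})+\theta\log V(\mathbf n)$, for any $\theta\in\mathbb R$ and any shape measure $\Phi$ that is not constant on spectra.*

*Further, if $f(0)=0$ and $f(c)<f(c-1)$ for some $c\geq1$, then $\sum_c n_cf(c)$ stably rewards shortening with slack $0$.*

The proof is in App. A. Rényi efficiency divides $H_\alpha$ by the logarithm of the vocabulary size. This size is fixed by the instance, so item 3 covers it.

## 3 Defining Tokenisation under an Objective

We follow the definitions of Whittington et al. (2025). A **dataset** $\mathcal D$ is a multiset of strings over an alphabet $\Sigma$, which is part of the input. A tokeniser splits each string into subwords, and splits identical strings identically. We call a subword **long** if it has at least two characters. A position in the dataset is **covered** if it ends up inside a long subword.

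### 3.1 Direct Tokenisers

A direct tokeniser with **budget** $K$ has a vocabulary consisting of $\Sigma$ and $K$ long subwords. It splits the strings into vocabulary items so as to maximise the objective.

### 3.2 Bottom-up Tokenisers

A bottom-up tokeniser with budget $K$ is a sequence of $K$ **merges** $\langle s,s'\rangle$. Starting from characters, it applies them in order. Each merge scans every string from left to right and replaces adjacent subwords $s,s'$ by $ss'$.

In both variants, part of the budget may be spent on subwords that never occur. Since $\mathfrak G$ is arbitrary, we specify the target score by a spectrum that attains it.

**Definition 3.** Fix a frequency objective $\mathfrak G$. The **direct** (respectively **bottom-up**) **tokenisation decision problem** takes a dataset $\mathcal D$, a budget $K$ and a spectrum $\mathbf n^\star$, written as a list of counts in unary. It asks whether some direct (respectively bottom-up) tokeniser with budget $K$ gives $\mathcal D$ a spectrum $\mathbf n$ with $\mathfrak G(\mathbf n)\ge\mathfrak G(\mathbf n^\star)$.

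## 4 Exact Cover by 3-Sets

All our reductions start from the following problem, which Gonzalez (1985) proved NP-complete.

**Definition 4.** An instance of **restricted exact cover by 3-sets** (RX3C) consists of $3\nu$ elements and $3\nu$ triples of elements, with each element lying in exactly three triples. It asks whether there is an **exact cover**, that is, a set of $\nu$ pairwise disjoint triples.

We assume $\nu\ge4$. We will also use an equivalent formulation. A **claim** is a pair $(e,S)$, where $S$ is a triple containing $e$. Fix a cyclic order on each triple. Claim $(e,S)$ **excludes** claim $(e',S')$ if $e'$ follows $e$ in $S$ and $S'\ne S$. Each claim excludes two claims and is excluded by two.

An exact cover exists if and only if we can pick one claim per element so that no picked claim excludes another. Indeed, this condition says that whenever one element of $S$ picks $S$, all three do.

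## 5 Making an Objective Linear

We view a vector $w\in\mathbb Z^C$ as a function on counts, with $w(0)=0$. It defines the linear objective $\langle w,\mathbf n\rangle=\sum_c w(c)n_c$.

**Lemma 1.** *Let $\mathfrak G$ stably reward shortening with slack $h$, and fix $C\ge h+\max_i a_i$. There is a constant $\kappa>0$ for which the following holds. Given $s\geq 1$, in $\operatorname{poly}(s)$ time and with $\operatorname{poly}(s)$ comparisons of scores, we can compute $\mathbf n^\star\in\mathbb N^C$ with $s\le n^\star_c\le\operatorname{poly}(s)$ for all $c$, and $w\in\mathbb Z^C$, such that:*

- *(a) $\langle w,\mathbf b-\mathbf a\rangle\ge\kappa\|w\|_\infty>0$ for all $\mathbf a\in\mathcal A$;*
- *(b) if $\mathbf n\in\mathbb N^C$, $\|\mathbf n-\mathbf n^\star\|_1\le2s$ and $\mathfrak G(\mathbf n)\ge\mathfrak G(\mathbf n^\star)$, then $\langle w,\mathbf n\rangle\ge\langle w,\mathbf n^\star\rangle$.*

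*Proof sketch.* The full proof is in App. B. We slide a large ball from the low-scoring spectra towards the high-scoring ones, until it first touches a high-scoring spectrum $\mathbf n^\star$. At scale $s$, the ball is almost a half-space, and $w$ is an integer approximation to its normal. ∎

It remains to build hard instances for $w$ and to move them to $\mathbf n^\star$.

**Definition 5.** Fix a variant of tokenisation, a vector $w\in\mathbb Z^C$ and an RX3C instance. A **gadget** consists of a dataset $\mathcal E$ in which each character occurs at most $C$ times, a budget $K$, and an **ideal spectrum** $\mathbf y\in\mathbb N^C$, with two properties:

- **Forward:** if there is an exact cover, some tokeniser with budget $K$ gives $\mathcal E$ the spectrum $\mathbf y$.
- **Backward:** if some tokeniser with budget $K$ gives $\mathcal E$ a spectrum $\mathbf n$ with $\langle w,\mathbf n\rangle\ge\langle w,\mathbf y\rangle$, there is an exact cover.

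The gadget's **size** is the larger of $\|\mathbf y\|_1$ and the total length of $\mathcal E$.

To **pad** a character $p$ to count $c$ means to add one-character strings $p$ until $p$ occurs $c$ times. No tokeniser can alter these strings.

**Lemma 2.** *In the setting of Lemma 1, suppose that a gadget can be built in polynomial time for every $w$ satisfying (a), with size bounded by a polynomial in $\nu$ that does not depend on $w$. Then the decision problem for $\mathfrak G$ is NP-hard under polynomial-time Turing reductions. If $\mathfrak G$ is efficient, it is NP-hard under many-one reductions.*

*Proof.* Let $s$ be the size bound. Compute $\mathbf n^\star$ and $w$ by Lemma 1, and build the gadget $(\mathcal E,K,\mathbf y)$. For each $c\le C$, add $n^\star_c-y_c\ge0$ fresh characters, each padded to count $c$. Output the resulting dataset with budget $K$ and target $\mathbf n^\star$.

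A subword occurs at most as often as its first character, so any spectrum $\mathbf n$ of $\mathcal E$ lies in $\mathbb N^C$. The whole dataset then has spectrum $\mathbf n^\star+\mathbf n-\mathbf y$, and $\|\mathbf n-\mathbf y\|_1\le2s$. If there is an exact cover, $\mathbf n^\star$ is attained. Conversely, if the target score is reached, (b) gives $\langle w,\mathbf n\rangle\ge\langle w,\mathbf y\rangle$, so there is an exact cover.

If $\mathfrak G$ is efficient, the reduction makes its comparisons directly. Otherwise, it asks the oracle: a comparison is itself an instance of the decision problem, on a dataset of one-character strings. ∎

This proof also applies to finding optimal tokenisers. An optimal tokeniser for the padded dataset satisfies $\langle w,\mathbf n\rangle\ge\langle w,\mathbf y\rangle$ exactly when there is an exact cover. Finding one, with its segmentation, in polynomial time thus implies $\mathrm P=\mathrm{NP}$ for efficient $\mathfrak G$. For arbitrary $\mathfrak G$, it implies $\mathrm{NP}\subseteq\mathrm{P/poly}$, with $(\mathbf n^\star,w)$ as advice.

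## 6 Finding an Optimal Direct Tokeniser

**Theorem 1.** *Let $\mathfrak G$ be a frequency objective that stably rewards shortening with slack $0$. Then the direct tokenisation decision problem of Definition 3 is NP-hard under Turing reductions. If $\mathfrak G$ is efficient, it is NP-complete.*

*Proof.* Membership in NP is shown in §6.1, and hardness in §6.2. ∎

### 6.1 Direct Tokenisation is in NP for Efficient Objectives

A certificate gives a segmentation of each distinct string. We check that it uses at most $K$ distinct long subwords, compute its spectrum, and compare its score with the target's.

### 6.2 Direct Tokenisation is NP-hard

Let $g(c)=w(c-1)-w(c)$. This is the benefit of covering one occurrence of a character whose current count is $c$. Our first reduction applies when $w$ is not concave.

**Reduction 1.** Suppose that $g(x)\ge\|w\|_\infty/\Lambda>0$ for a count $x$ and an integer $\Lambda$, and that $g(r-1)>g(r)$ for some $2\le r\le C$. Let $R=39\Lambda\nu^2$.

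For each triple $S$, create a string $P_SM_SP'_S$. Blocks $P_S$ and $P'_S$ each consist of $R$ fresh **outer** characters. Block $M_S$ has $3\nu-1$ distinct **inner** characters, one for each other triple $S'$. If $S$ and $S'$ are disjoint, the character for $S'$ in $M_S$ equals the character for $S$ in $M_{S'}$. No other characters are shared.

Pad outer characters to count $x$ and inner characters to count $r$, and set $K=\nu$. The ideal spectrum has $\nu$ long subwords of count $1$, $2\nu R$ outer characters of count $x-1$, $2\nu^2$ inner characters of count $r-1$, and $\binom\nu2$ inner characters of count $r-2$. All other characters keep their counts.

**Lemma 3.** *Reduction 1 outputs a gadget for direct tokenisation.*

*Proof sketch.* The full proof is in App. C. The outer blocks force each long subword to span the whole inner block of a string. Covering a shared character twice earns a bonus, so the chosen triples must be pairwise disjoint. ∎

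Our second reduction applies when $w$ lies below suitable decreasing lines. It works for both variants.

**Reduction 2.** Suppose that integers $z\ge1$, $\mu\ge6$ and $12\mu z\le x\le C-6\mu z$, and a real $\sigma>0$, satisfy
$$w(x+jz)\le w(x)-\sigma j\qquad\text{for }-12\mu\le j\le6\mu,\tag{1}$$
$$w(jz)\le w(\mu z)-\sigma(j-\mu)\qquad\text{for }0\le j\le\mu.\tag{2}$$
We build a directed graph on characters, in which some pairs of consecutive arcs **conflict**. A **switch** from $p$ to $q$ consists of a fresh character $o$ and two conflicting arcs, $po$ and $oq$.

- For each element $e$, create a **triangle** of pairwise conflicting arcs $e_1e_2$, $e_2e_3$, $e_3e_1$, which represent its three claims. Add a switch from $e_1$ to $e_2$ and another from $e_2$ to $e_3$.
- Whenever the claim with arc $pq$ excludes the claim with arc $p'q'$, add two switches from $q$ to $p'$. One of them is the **guard**: its first arc also conflicts with $pq$, and its second with $p'q'$.

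Each arc has at most $6$ conflicts, and each character meets at most $12$ arcs. Define **loads** by $\lambda(e_1)=\lambda(e_3)=5$, $\lambda(e_2)=6$, and $\lambda(o)=1$ for the middle character of a switch.

Create a string $pqr$ for each conflict between arcs $pq$ and $qr$. Add two-character strings until every arc occurs in exactly $\mu$ strings. Take $z$ copies of all these strings, and pad each character $p$ to count $x+\lambda(p)\mu z$. Let $K=45\nu$, the total number of triangles and switches. In the ideal spectrum, $K$ long subwords have count $\mu z$ and every character has count $x$.

**Lemma 4.** *Reduction 2 outputs a gadget for both direct and bottom-up tokenisation.*

*Proof sketch.* The full proof is in App. D. An exact cover yields $K$ conflict-free arcs that meet each character $p$ exactly $\lambda(p)$ times. By (1) and (2), any equally good tokeniser compresses at least as well, which again requires $K$ conflict-free arcs. ∎

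**Lemma 5.** *Under the assumptions of Theorem 1, direct tokenisation is NP-hard in the sense of Lemma 2.*

*Proof.* Let $C=\max_i a_i+108$, and let $w$ satisfy (a). Then
$$\sum_i\sum_{b_i<c\le a_i}g(c)\ge\kappa\|w\|_\infty .$$
Hence some $x_0\le\max_i a_i$ has $g(x_0)\ge\|w\|_\infty/\Lambda$, where $\Lambda=\lceil\sum_i a_i/\kappa\rceil$ is a constant.

If $g(r-1)>g(r)$ for some $r$, use Reduction 1 with $x=x_0$. Otherwise, $g$ is non-decreasing, so $w$ is concave on $\{0,\dots,C\}$. Then (1) and (2) hold for $z=1$, $\mu=6$, $x=\max(x_0,72)$ and $\sigma=g(x)>0$, and we use Reduction 2. Both gadgets have size $O(\nu^3)$, uniformly in $w$, so Lemma 2 applies. ∎

## 7 Finding Optimal Bottom-up Tokenisers

**Theorem 2.** *Let $\mathfrak G$ be a frequency objective that stably rewards shortening with slack $10^6$. Then the bottom-up tokenisation decision problem of Definition 3 is NP-hard under Turing reductions. If $\mathfrak G$ is efficient, it is NP-complete.*

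*Proof.* Membership in NP is shown in §7.1, and hardness in §7.2. ∎

We have not optimised the slack, since the objectives in items 1–3 of Proposition 1 allow any value. Combining both theorems with that proposition gives the following.

**Corollary 1.** *For every shape measure $\Phi$, the objective $\Phi(\pi_{\mathbf n})$ is either constant or makes both problems of Definition 3 NP-hard under Turing reductions. Both problems are also NP-hard, in this sense, under percentile frequency and under Rényi efficiency of any order $0<\alpha<\infty$.*

### 7.1 Bottom-up Tokenisation is in NP for Efficient Objectives

A certificate lists the merges that change the dataset. Each of them shortens it, so the list has polynomial length. We check that there are at most $K$, apply them, and compare scores.

### 7.2 Bottom-up Tokenisation is NP-hard

Reduction 1 is no longer available, because its very long subwords would cost many merges. We replace it by two reductions. The first applies when $w$ lies strictly below a decreasing chord.

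**Reduction 3.** Suppose that integers $z\ge1$, $D\ge3$ and $0\le x\le C-Dz$, and a real $\sigma>0$, satisfy $\sigma+w(z)\ge0$ and
$$w(x+Dz)=w(x)-\sigma D,\qquad w(x+jz)<w(x)-\sigma j\quad\text{for }0<j<D.\tag{3}$$
Create a **wire** $\top$ and a wire for each triple. For each element $e$, lying in triples $S_0,S_1,S_2$, and each $i\in\mathbb Z_3$, create a wire $e^i$ and two **constraints**:
$$(S_{i+1},\,e^i,\,S_{i+2})\qquad\text{and}\qquad(e^i,\,\top,\,S_i).$$
Number the constraints $1,\dots,18\nu$, and let $M=D+18\nu$.

Each wire $X$ has characters $p^X_t,q^X_t$ for $t\in\mathbb Z_M$, and strings $p^X_tq^X_{t+j}$ for $t\in\mathbb Z_M$ and $0\le j<D$. For the $t$-th constraint $(X,Y,Z)$, delete the string $p_tq_{t+2}$ from each of its three wires, and add the strings
$$p^X_tp^Y_tp^Z_t\qquad\text{and}\qquad q^X_{t+2}q^Y_{t+2}q^Z_{t+2}.$$
Every character now occurs $D$ times. Take $z$ copies of all strings, and pad each character to count $x+Dz$. Set $K=(7\nu+1)MD$. In the ideal spectrum, $K$ long subwords have count $z$, $2M(7\nu+1)$ characters have count $x$, and the other characters keep their counts.

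**Lemma 6.** *Reduction 3 outputs a gadget for bottom-up tokenisation.*

*Proof sketch.* The full proof is in App. E. By (3), a good tokeniser covers all $D$ occurrences of a character or none, so each wire is on or off as a whole. The constraints make the triples that are on a cover, and the budget makes this cover exact. ∎

The last reduction applies when $w$ penalises rare subwords.

**Reduction 4.** Suppose that some $2\le D\le C$ satisfies
$$Dw(1)<w(D)<0,\qquad w(c)\le c\,w(1)\quad\text{for }c<D.\tag{4}$$
Let $M=3\nu^2+1$. For each triple $S$, create a **triple string** of $3\nu$ fresh **core** characters $p_{S,S'}$, one for each triple $S'$. For each unordered pair of disjoint triples $S,S'$, create a **connecting string**
$$\ell\;p_{S,S'}\;o_1\cdots o_M\;p_{S',S}\;\ell',$$
where the $o_i$ are fresh core characters and $\ell,\ell'$ are fresh **leaf** characters. For each core character $p$, add strings $p\ell$, each with a fresh leaf, until $p$ occurs $D$ times.

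Let $N$ be the number of core characters, and set
$$u=\tbinom\nu2M+3\nu^2,\qquad \xi=\tbinom\nu2-\nu,\qquad K=Du+\xi.$$
The ideal spectrum has $y_D=N-u$ and $y_1=(D-1)N-\xi$, and is zero elsewhere.

**Lemma 7.** *Reduction 4 outputs a gadget for bottom-up tokenisation.*

*Proof sketch.* The full proof is in App. F. Each merge earns a fixed reward, and each core character involved in merges incurs a cost. The best trade-off requires $\binom\nu2$ whole connecting strings among only $\nu$ triples. ∎

We now show that these reductions exhaust the possibilities.

**Lemma 8.** *Suppose that $0\le c_0\le C-10^6$ and that $w(c_0+j)<w(c_0)$ for all $1\le j\le10^6$. Then the assumptions of Reduction 2, 3 or 4 hold for some choice of parameters.*

*Proof.* Let $L=200$. We proceed in three steps.

**Step ①: concave majorants.** Consider a progression $\phi(j)=w(x_0+jz)$, for $0\le j\le J$, and let $\hat\phi$ be its least concave majorant. Call an integer $j$ a **contact** if $\hat\phi(j)=\phi(j)$. Let $j^\star$ be the largest maximiser of $\phi$. Both $j^\star$ and $J$ are contacts, and $\hat\phi$ strictly decreases on $[j^\star,J]$.

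Assume that all slopes of $\hat\phi$ on $[j^\star,J]$ are at most $w(z)$. If two successive contacts in this interval are $D\ge3$ apart, then $\hat\phi$ is affine between them. Its slope $-\sigma$ there satisfies $\sigma>0$ and $\sigma+w(z)\ge0$, so Reduction 3 applies. Whenever the slope assumption holds, we may therefore suppose that one of any two consecutive integers in $[j^\star,J]$ is a contact.

**Step ②: choosing $z$.** If $w(c)\ge0$ for some $1\le c\le L$, let $z$ be such a count. The slope assumption then holds for every progression with step $z$.

Otherwise, $w$ is negative on $\{1,\dots,L\}$. If $w(c)>c\,w(1)$ for some $c\le L$, the least such $c$ satisfies (4), and Reduction 4 applies. If not, let $z=1$. The progression with $x_0=0$ and $J=L$ then has $j^\star=0$. Its majorant starts with slope $w(1)$, so the slope assumption holds for it.

**Step ③: choosing $\mu$ and $x$.** Consider the progression with $x_0=0$ and $J=L$.

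Suppose first that $j^\star\le6$. Pick contacts $\mu\in\{6,7\}$ and $i\in\{84,85\}$. Let $x=iz$, and let $-\sigma<0$ be the slope of $\hat\phi$ just left of $i$. Since $[i-12\mu,\,i+6\mu]\subseteq[0,L]$, concavity gives (1). All slopes on $[0,\mu]$ are at least $-\sigma$, which gives (2).

Suppose instead that $j^\star>6$. By Step ②, we then have $w(z)\ge0$. Let $\mu=j^\star$, so that (2) holds for every $\sigma>0$. Now consider the progression with $x_0=c_0$ and $J=19L$. Since $Jz\le19L^2\le10^6$, its only maximiser is $0$. Pick a contact $i\in\{12L,12L+1\}$. Let $x=c_0+iz$, and let $-\sigma<0$ be the slope of this progression's majorant just left of $i$. Since $[i-12\mu,\,i+6\mu]\subseteq[0,J]$, concavity gives (1).

In both cases $12\mu z\le x\le C-6\mu z$, so Reduction 2 applies. ∎

**Lemma 9.** *Under the assumptions of Theorem 2, bottom-up tokenisation is NP-hard in the sense of Lemma 2.*

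*Proof.* Let $h=10^6$ and $C=h+\max_i a_i$, and let $w$ satisfy (a). Choose $c_i$ maximising $w$ on $\{a_i,\dots,a_i+h\}$. By (a), $\sum_i w(b_i)>\sum_i w(c_i)$, so $w(b_i)>w(c_i)$ for some $i$.

Let $c_0$ be the largest maximiser of $w$ on $\{0,\dots,a_i+h\}$. Then $c_0<a_i$, so Lemma 8 applies. We find suitable parameters by exhaustive search, as the integer ones are bounded by the constant $C$. All three gadgets have size $O(\nu^4)$, uniformly in $w$, so Lemma 2 applies. ∎

### 7.3 Other Definitions of Tokenisers and Objectives

We now examine which of our modelling choices matter.

**Fixed Segmentation Rules.** Theorem 1 also holds if a vocabulary is applied by shortest segmentation or by greedy longest match. The backward directions of Lemmas 3 and 4 allow any segmentation. In their forward directions, each string contains at most one occurrence of a long vocabulary item, and both rules use it.

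**Objectives that Never Reward Shortening.** It is not enough that an objective sometimes prefers subwords to characters. Under $\mathfrak G=5T-3n_2$, direct tokenisation is a maximum matching problem.

To see this, introduce the long subwords one at a time. One of length $l$ and count $c$ lowers $T$ by $c(l-1)$, and is the first to touch some $l'\le l$ characters of original count $2$. The total improvement is at most the sum of the terms $3l'-5c(l-1)$. Such a term is positive only if $l=l'=2$ and $c=1$, and then it equals $1$. These subwords form a matching in the graph that joins two count-$2$ characters when they are adjacent in an unrepeated string. Conversely, any matching with at most $K$ edges improves the score by its size.

**Slack.** Theorem 2 fails with slack $0$, unless $\mathrm P=\mathrm{NP}$. Under $\mathfrak G=10T-11n_1$, direct tokenisation is NP-complete by Theorem 1 and Proposition 1, but bottom-up tokenisation is in P.

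Note first that a merge never creates a subword that is already present, because two spans with the same characters evolve identically while no merge crosses their ends. Let $P$ be the initial number of adjacent pairs of count-$1$ subwords. Merging such a pair gains $1$ and lowers the number of these pairs by one. Any other effective merge does not lower $n_1$, so it loses at least $10$. It also creates at most three count-$1$ subwords, and hence at most six such pairs. The best improvement is thus $\min(K,P)$.

**Objectives that See More than Frequencies.** The number of strings represented by a single subword can also be raised by shortening the text. Yet a direct tokeniser maximises it by taking the $K$ most frequent strings of length at least two. Theorem 1 therefore does not extend to all objectives that see string boundaries.

**Bounded Alphabets.** Take any $\mathfrak G$ covered by our theorems. Replace its value by $2$ when $V\le256$, and by $\arctan\mathfrak G$ otherwise. Definition 2 still holds, but the character-level tokeniser is now optimal on every dataset of byte strings. Theorems of this generality thus need unbounded alphabets.

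## 8 Tokenisation's Connection to Graph Optimisation

Our theorems resemble that of Lewis and Yannakakis (1980), who show that vertex deletion is NP-hard for every non-trivial hereditary graph property. Their reduction is built around an extremal forbidden graph, and ours around an extremal spectrum. The search for that spectrum adapts the idea behind the multidirectional mean value inequality of Clarke and Ledyaev (1994). Replacing a real normal by an integer one through Diophantine approximation follows Frank and Tardos (1987).

Linear frequency objectives are related to **degree sequence optimisation** (Deza et al., 2018; Onn, 2020), in which one selects edges to optimise a function of the vertex degrees. Here, characters play the part of vertices and two-character subwords that of edges. The condition $D\ge3$ in Reduction 3 mirrors the gap condition under which the general factor problem is hard (Cornuéjols, 1988). Tokenisation adds two features: overlapping subwords compete, and the subwords' own counts enter the objective.

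Reduction 2 combines the competing subwords of Whittington et al. (2025) with the edge subdivision of Poljak (1974). Its extra switches fix every character's final count, which is what lets it handle non-linear $w$. Reduction 4 encodes cliques by paths in a graph of bounded degree, in the spirit of Feige and Seltser (1997).

## 9 Conclusion

We proved that direct and bottom-up tokenisation over unbounded alphabets are NP-hard under every frequency objective that stably rewards shortening, with slack $0$ and $10^6$ respectively. Within this class, changing the objective cannot remove the hardness of exact optimisation. It remains open which of these objectives can be approximated well, which stay hard over fixed alphabets, and whether a comparable theorem holds for objectives that see the order of subwords.

## A Proof of Proposition 1

Fix the slack $h$.

**Item 1.** Take $k=1$, $a_1=2$ and $b_1=1$. For small $\varepsilon$, the spectra in Definition 2 satisfy $0.9m\le T(\mathbf n')\le1.1m$ and $1.9m\le T(\mathbf n)=O(m)$. This settles compression. When all counts are at most $C$, unigram log-probability equals $-T\log m+O(m)$, so it ranks these spectra in the same way for large $m$.

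**Item 2.** Take $(a_1,a_2)=(1,h+2)$ and $(b_1,b_2)=(0,h+2)$. Near $\mathcal A$, about half of the subwords have count at most $h+1$, so the percentile is at most $h+1$. Near $\mathbf b$, more than 95% of them have count $h+2$, so the percentile is $h+2$.

**Item 3.** Choose two lists of positive counts, $(b_i)$ and $(c_i)$, such that $\Phi$ is larger on the first. Repeating a list does not change its law, so we may assume that both have length $k$. Set $a_i=rc_i$ for a large integer $r$, so that $a_i\ge b_i$.

The law $\pi_{\mathbf a}$ is defined for any non-zero vector $\mathbf a\ge0$. As $r\to\infty$, it converges to the law of $(c_i)$, uniformly over $\mathbf a\in\mathcal A$ and within a bounded interval. We can thus fix $r$ with $\Phi(\pi_{\mathbf b})>\max_{\mathbf a\in\mathcal A}\Phi(\pi_{\mathbf a})$.

On $\mathbb N^C$, the quantity $\mathfrak G(\mathbf n)-\theta\log m$ is a fixed function of $\mathbf n/m$, continuous away from $\mathbf 0$. Since $V=k$ at $\mathbf b$ and on $\mathcal A$, this function is strictly larger at $\mathbf b$ than on the compact set $\mathcal A$. This gives the required $\varepsilon$.

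**Last statement.** Take $k=1$, $a_1=c$ and $b_1=c-1$. The score divided by $m$ is a linear function of $\mathbf n/m$, and is strictly larger at $\mathbf e_{c-1}$ than at $\mathbf e_c$. ∎

## B Proof of Lemma 1

Let $\varepsilon$ and $m_0$ be as in Definition 2. Fix a rational $\rho\in(0,1/2]$ with $5\rho\sqrt C\le\varepsilon$, and set
$$H=\max\{8s,\lceil8k/\rho^2\rceil\},\qquad m=\max\{m_0,\ 8s^2H^C,\ \lceil sC/\rho\rceil\}.$$

**Step ①: finding $\mathbf n^\star$.** Let $\mathbf 1\in\mathbb N^C$ be the all-ones vector, and define
$$\mathbf n^\circ=m\mathbf b+\lceil3\rho m\rceil\mathbf 1,\qquad \mathcal T=\{\mathbf n\in\mathbb N^C:\mathfrak G(\mathbf n)\ge\mathfrak G(\mathbf n^\circ)\}.$$
Since $\|\mathbf n^\circ/m-\mathbf b\|\le4\rho\sqrt C\le\varepsilon$, every $\mathbf n\in\mathcal T$ has $\operatorname{dist}(\mathbf n/m,\mathcal A)>\varepsilon$.

Let $\mathcal P$ be the polytope of all pairs $(t,(1-t)\mathbf a+t\mathbf b)$ with $t\in[0,1]$ and $\mathbf a\in\mathcal A$. Over $\mathbf n\in\mathcal T$ and $(t,\mathbf v)\in\mathcal P$, minimise
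$$Q(\mathbf n,t,\mathbf v)=\|\mathbf n/m-3\rho\mathbf 1-\mathbf v\|^2+\rho^2t.$$
We have $Q(\mathbf n^\circ,1,\mathbf b)\le C/m^2+\rho^2\le4\rho^2$. Any point with $Q\le4\rho^2$ satisfies $\rho m\le n_c\le(k+5\rho)m$ for all $c$. The minimum is therefore attained, say at $(\mathbf n^\star,t^\star,\mathbf v^\star)$, and $s\le n^\star_c\le\operatorname{poly}(s)$.

To compute it, enumerate the $O(m^C)$ spectra in this range and test which lie in $\mathcal T$. For each that does, solve the remaining rational convex quadratic programme, which has constantly many variables and constraints.

**Step ②: a real normal.** Let $\omega=\mathbf n^\star/m-3\rho\mathbf 1-\mathbf v^\star$, so that $\|\omega\|\le2\rho\le1$. If $t^\star=0$, then $\operatorname{dist}(\mathbf n^\star/m,\mathcal A)\le2\rho+3\rho\sqrt C\le\varepsilon$, which is impossible. Hence $t^\star>0$.

For $\mathbf a\in\mathcal A$ and $0\le\delta\le t^\star$, the point $(t^\star-\delta,\ \mathbf v^\star+\delta(\mathbf a-\mathbf b))$ lies in $\mathcal P$. The derivative of $Q$ in $\delta$ at $0$ is thus non-negative, which gives
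$$\langle\omega,\mathbf b-\mathbf a\rangle\ge\rho^2/2.\tag{5}$$
Now let $\mathbf n$ satisfy the premises of (b). Then $\mathbf n\in\mathcal T$, so $\|\omega+(\mathbf n-\mathbf n^\star)/m\|^2\ge\|\omega\|^2$. Expanding,
$$\langle\omega,\mathbf n-\mathbf n^\star\rangle\ge-\frac{\|\mathbf n-\mathbf n^\star\|^2}{2m}\ge-\frac{2s^2}m.\tag{6}$$

**Step ③: an integer normal.** By Dirichlet's simultaneous approximation theorem, there are an integer $1\le q\le H^C$ and a vector $w\in\mathbb Z^C$ with $\|q\omega-w\|_\infty\le1/H$. We find them by trying every $q$.

Since $\|\mathbf b-\mathbf a\|_1\le2k$, inequality (5) gives
$$\langle w,\mathbf b-\mathbf a\rangle\ge q\rho^2/2-2k/H\ge q\rho^2/4.$$
Thus $w\ne0$. As $\|w\|_\infty\le2q$, statement (a) holds with $\kappa=\rho^2/8$. Similarly, (6) gives
$$\langle w,\mathbf n-\mathbf n^\star\rangle\ge-2qs^2/m-2s/H\ge-1/2.$$
The left side is an integer, so it is non-negative. This proves (b). ∎

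## C Proof of Lemma 3

Here and below, the **gain** of a spectrum is its value under $w$ minus the value of the character-level spectrum.

There are at least $\binom{3\nu}2\ge2\nu^2+\binom\nu2$ inner characters, so the ideal spectrum is well defined. With $\beta=g(r-1)-g(r)>0$, its gain is
$$\Gamma=\nu w(1)+2\nu R\,g(x)+\nu(3\nu-1)\,g(r)+\tbinom\nu2\beta.$$
Two of the strings $P_SM_SP'_S$ share at most one character, and none repeats a character. Every long subword that is used therefore has count $1$.

**Forward.** Take the $\nu$ whole strings of an exact cover as subwords. They cover $2\nu R$ outer characters. They also cover $\binom\nu2$ inner characters twice, and $\nu(3\nu-1)-2\binom\nu2=2\nu^2$ inner characters once. This is the ideal spectrum.

**Backward.** Let $W=\|w\|_\infty$. A tokeniser's gain has a term $w(1)$ for each long subword, a term $g(x)$ for each covered outer position, and a term $g(r)$ or $g(r-1)$ for each covered inner position. There are fewer than $9\nu^2$ inner positions that can be covered, and $|g|\le2W$. The terms of the first and third kinds thus sum to at most $19\nu^2W$ in absolute value. In the same way, $\Gamma\ge2\nu R\,g(x)-19\nu^2W$.

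Suppose that fewer than $\nu$ subwords meet both outer blocks of a string. Then at most $(2\nu-1)R$ outer positions are covered. Since $R\,g(x)\ge39\nu^2W$, the gain is less than $\Gamma$.

A tokeniser with gain at least $\Gamma$ therefore has exactly $\nu$ long subwords, lying in distinct strings and each covering a whole inner block. If the corresponding triples form $d$ disjoint pairs, its gain is at most $\Gamma-(\binom\nu2-d)\beta$. Hence $d=\binom\nu2$, and these triples are an exact cover. ∎

## D Proof of Lemma 4

Before padding, each character occurs at most $12\mu z\le x$ times, so the padding is possible. After padding, all counts are at most $x+6\mu z\le C$. There are $3\nu$ triangles and $6\nu+36\nu$ switches, and the loads sum to $48\nu+42\nu=2K$. Thus $T(\mathbf y)$ equals the dataset's length minus $K\mu z$.

**Forward.** Given an exact cover, we pick one arc from each triangle and each switch.

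In each triangle, pick the claim made by the cover. For each exclusion, at most one of its two claims is picked, so its guard has an arc that conflicts with neither picked claim. Pick that arc, and pick the arc at the opposite end of the parallel switch. Each exclusion then contributes one arc to each of its two end characters. Every triangle character receives four arcs in this way.

The picked claim meets $(e_1,e_2,e_3)$ with multiplicities $(1,1,0)$, $(0,1,1)$ or $(1,0,1)$. From the element's two switches, pick arcs contributing $(0,1,1)$, $(1,1,0)$ or $(0,2,0)$, respectively. The sum is always $(1,2,1)$, so each character $p$ meets exactly $\lambda(p)$ picked arcs.

Use the $K$ picked arcs as vocabulary items or as merges. No two conflict, so no string contains two of them. Each therefore has count $\mu z$, and each character is left with count $x$.

**Backward.** Consider any tokeniser with budget $K$, and let $\mathbf n$ be its spectrum. List the counts of its long subwords, adding zeros until there are $K$ entries. Identical strings are split identically, so each entry is $jz$ for some $0\le j\le\mu$. Likewise, each character has count $x+jz$ for some $-12\mu\le j\le6\mu$. Summing (1) and (2) over all these counts gives
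$$\langle w,\mathbf n\rangle-\langle w,\mathbf y\rangle\le-\frac\sigma z\big(T(\mathbf n)-T(\mathbf y)\big).$$
If the left side is non-negative, the tokeniser saves at least $K\mu z$ symbols.

A three-character subword saves at most $2z<\mu z$ symbols. An arc saves at most $\mu z$, with equality only if all its occurrences are used. The tokeniser must thus use all occurrences of $K$ arcs. No two of them conflict, since conflicting arcs overlap in some string.

Each triangle and each switch consequently contains exactly one of these arcs. If one chosen claim excluded another, both arcs of their guard would conflict with a chosen arc. The chosen claims therefore describe an exact cover, as in §4. ∎

## E Proof of Lemma 6

We count positions in one copy of the strings, before padding. No two-character substring occurs twice there. Hence each merge joins at most one pair of adjacent positions, any $j$ such pairs can be joined by $j$ merges, and every long subword has count $z$. By (3), the ideal gain is $(2\sigma+w(z))K$.

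**Forward.** Turn on $\top$, the $\nu$ triples of the cover, and each wire $e^i$ whose triple $S_i$ is not in the cover. These are $7\nu+1$ wires. In every constraint, either all three wires are off, or the middle one and exactly one end are on. Every string thus contains either no characters of wires that are on, or exactly two, which are adjacent. There are $2MD(7\nu+1)=2K$ such positions. Merging these $K$ pairs gives the ideal spectrum.

**Backward.** Suppose a tokeniser joins $j\le K$ pairs and ends with $\tau\le j$ long subwords. It then covers $j+\tau$ positions. By (3), a character with $i$ covered positions contributes at most $\sigma i$ to the gain, and strictly less if $0<i<D$. The gain is therefore at most
$$\sigma(j+\tau)+w(z)\tau=\sigma j+(\sigma+w(z))\tau\le(2\sigma+w(z))K.$$
To reach the ideal gain, we need $j=K$, and each character must have all or none of its $D$ positions covered.

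The two positions of a two-character string are covered together. The strings $p_tq_t$ and $p_tq_{t+1}$ are never deleted, and they connect all characters of a wire. Each wire is thus either fully covered (on) or not covered at all (off). Since $0<j+\tau\le2K$, at least one and at most $7\nu+1$ wires are on.

In a three-character string, the middle position is covered if and only if an end position is. So a constraint's middle wire is on if and only if one of its ends is on. Every wire other than $\top$ is an end of a constraint with middle $\top$, so $\top$ is on.

For each element $e$, it follows that $S_0$ or $e^0$ is on, and hence that some triple $S_i$ containing $e$ is on. Then $e^{i+1}$ and $e^{i+2}$ are on too. Together with $\top$, this accounts for $6\nu+1$ wires that are not triples. At most $\nu$ triples are therefore on. They cover all $3\nu$ elements, so they form an exact cover. ∎

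## F Proof of Lemma 7

Each triple meets at most six others, so there are at least $3\nu(3\nu-7)/2\ge\binom\nu2$ connecting strings. Hence $N\ge u\ge\xi$, and the ideal spectrum is well defined.

As in App. E, no two-character substring repeats. Thus $K$ merges can join exactly the sets of at most $K$ adjacent pairs, and long subwords have count $1$. Each core character is adjacent to exactly $D-1$ leaves.

Let $A=-w(1)$ and $\tilde w(c)=w(c)+Ac$, and let $B=\tilde w(D)$. By (4), we have $A>0$, $0<B<DA$, $\tilde w(0)=\tilde w(1)=0$, and $\tilde w(c)\le0$ for $c<D$. Further,
$$\langle w,\mathbf n\rangle=\langle\tilde w,\mathbf n\rangle-A\,T(\mathbf n).$$
The dataset has length $(2D-1)N$, and $T(\mathbf y)=(2D-1)N-K$. The ideal gain is therefore
$$AK-Bu=(DA-B)u+A\xi.\tag{7}$$

**Forward.** Let $U$ consist of the core characters in the cover's $\nu$ triple strings and in the $\binom\nu2$ connecting strings between them. Then $|U|=u$. Join every adjacent pair within $U$, and join each character of $U$ to its leaves. This takes
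$$\nu(3\nu-1)+\tbinom\nu2(M+1)+(D-1)u=K$$
merges. All occurrences of characters in $U$ are covered, and no other core character is touched. Thus $N-u$ subwords have count $D$, all others have count $1$, and the total length is $T(\mathbf y)$. This is the ideal spectrum.

**Backward.** Suppose a tokeniser reaches the ideal gain and joins $j\le K$ pairs. Let $U$ be the set of core characters with a covered occurrence. The gain is at most $Aj-B|U|$, so (7) gives $|U|\le u$.

Let $\operatorname{exc}(U)$ be the number of adjacent pairs with both characters in $U$, minus $|U|$. Every joined pair either lies within $U$ or links a character of $U$ to a leaf. Hence $j\le D|U|+\operatorname{exc}(U)$, and the gain is at most
$$(DA-B)|U|+A\operatorname{exc}(U).$$
Comparing with (7) and using $|U|\le u$, we obtain $\operatorname{exc}(U)\ge\xi$.

Call a connecting string **full** if all its core characters lie in $U$. Suppose there are $d$ full strings, involving $v$ triples in total. Since $dM\le u<(\binom\nu2+1)M$, we have $d\le\binom\nu2$.

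A triple string that meets $U$ contributes at most $-1$ to $\operatorname{exc}(U)$. A connecting string contributes its pairs within $U$, minus the number of its characters $o_i$ in $U$. This is $1$ if the string is full, and at most $0$ otherwise. Therefore
$$d-v\ge\operatorname{exc}(U)\ge\tbinom\nu2-\nu.$$
Since $d\le\binom\nu2$, this gives $v\le\nu$. Since $d\le\binom v2$, it also gives $v(v-3)\ge\nu(\nu-3)>0$, so $v\ge\nu$. Hence $v=\nu$ and $d=\binom\nu2$. These $\nu$ triples are pairwise disjoint, and form an exact cover. ∎
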